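# The random energy model with incommensurate discrete energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frozen phase of the random energy model when each energy is a sum of $N$ i.i.d. variables taking finitely many values that do not lie on a lattice. The results also cover the integer-valued model in an irrational magnetic field. At fixed temperature the average two-replica overlap tends to Parisi's value, but the approach to this limit is governed by Diophantine approximation. We prove asymptotic formulas for the overlap and the free energy that are uniform down to zero temperature, away from the critical point. They have three consequences. The finite size exponent of the overlap starts to depend on the temperature below a threshold fixed by the arithmetic of the energies. With $d+1$ independent energy scales, Parisi's value always fails at temperatures of order $N^{-d/2}$, where the overlap follows a flow on the space of lattices. With two scales, whatever their irrational ratio, the average ground state energy has no expansion to order $1/N$ with coefficients polynomial in $\log N$.

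## 1. Introduction

The random energy model (REM) [1] is the simplest test of one step replica symmetry breaking. It has $2^N$ configurations $\mathcal C$ with independent energies $E(\mathcal C)$. At temperature $T=1/\beta$ put

$$Z(\beta)=\sum_{\mathcal C}e^{-\beta E(\mathcal C)},\qquad F=-T\log Z(\beta),\qquad Y_2=\frac{Z(2\beta)}{Z(\beta)^2},$$

and write $\langle\cdot\rangle$ for the average over the energies. For Gaussian energies, below the freezing temperature $T_c=1/\beta_c$, the overlap tends to Parisi's value [2]:

$$\langle Y_2\rangle\to1-\mu,\qquad \mu=T/T_c. \tag{1}$$

The corrections are of order $1/N$, up to logarithms [3]. Derrida and Mottishaw [4] found that (1) fails for integer energies. The overlaps then oscillate with $N$, and the replica description requires blocks of complex size.

Integer energies are discrete, and they also lie on a lattice. Here we ask what discreteness does by itself. What happens if the model of [4] is put in an irrational magnetic field, or if its elementary energies take the values $0,1,\sqrt2$?

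Let each energy be a sum of $N$ independent copies of a variable $\epsilon$ with finite support. The differences of the values of $\epsilon$ generate a free abelian group, of rank $d+1$ say. After a choice of origin and unit,

$$\epsilon=\xi_0+\omega\cdot\xi',\qquad \xi=(\xi_0,\xi')\in\mathbb Z^{1+d}. \tag{2}$$

Here $1,\omega_1,\dots,\omega_d$ are rationally independent, and the differences of the values of $\xi$ generate $\mathbb Z^{1+d}$. The case $d=0$ is that of [4].

**Throughout we assume that $d\ge1$ and that the lowest value of $\epsilon$ has probability less than $1/2$.** The second condition ensures that there is a frozen phase. With $\Psi(\beta)=\log\langle e^{-\beta\epsilon}\rangle$, the equation $\beta_c\Psi'(\beta_c)-\Psi(\beta_c)=\log2$ then has a unique positive solution. We set

$$\epsilon_c=-\Psi'(\beta_c),\qquad \sigma^2=\Psi''(\beta_c),\qquad A=(2\pi N\sigma^2)^{-1/2}.$$

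We treat at the same time the *model in a field*, $E(\mathcal C)=\nu(\mathcal C)+\omega M(\mathcal C)$. The $\nu(\mathcal C)$ are the i.i.d. non-degenerate binomial energies of [4], $M(\mathcal C)$ is the number of down spins, and $\omega>0$ is irrational. For this model $d=1$, and in (2) $\xi_0$ and $\xi'$ are independent Bernoulli variables, $\xi'$ being fair.

Let $\|q\omega\|$ be the distance from $q\omega$ to $\mathbb Z^d$, and put

$$L=\limsup_{q\to\infty}\frac1q\log\frac1{\|q\omega\|}\in[0,\infty]. \tag{3}$$

Our main result, Theorem 1 in section 3, expresses the effect of discreteness as a sum of positive terms, one for each integer $q$. In section 4 we draw three conclusions from it.

- At fixed $0<T<T_c$, (1) holds. The correction is of order $(\log N)/N$ if $T>L/\pi^2$. If $T<L/\pi^2$, it has the opposite sign and size $N^{-\pi^2T/L+o(1)}$ along a subsequence (Theorem 2).
- For temperatures depending on $N$, we find exactly when $1-\langle Y_2\rangle\sim T/T_c$. At $T=\tau N^{-d/2}$ the ratio of the two sides is asymptotically periodic in $\log N$ for the golden mean. For almost every $\omega$ it is distributed like a function of a random lattice (Theorem 3).
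- For $d=1$ and every irrational $\omega$, the usual form of the $1/N$ correction to the ground state energy fails (Theorem 4).

Integer energies were also studied in [6], and formulas for a Poisson REM of arbitrary density are given in [4, 5]. Incommensurate couplings have been used numerically to separate discreteness from lattice effects in two-dimensional spin glasses [7]. Diophantine conditions are known to control the error in the central limit theorem for discrete variables [8], and Dolgopyat and Fernando [9] described that error by resonant frequencies and random lattices. We borrow this point of view. Their error is linear in the resonances, whereas here the linear term is suppressed and a quadratic one, cut off by the temperature, takes over. The exponent (3) also governs the spectral transition of the almost Mathieu operator [10].

## 2. Integral formulas for the overlap and the free energy

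Write $b=\beta_c$, and fix $T_1,T'\in(0,T_c)$. All estimates are uniform in $0<T\le T_1$. Constants $c,C$ may depend on the model, $T_1$ and $T'$. A quantity is *negligible*, written $O(N^{-\infty})$, if it is $O(N^{-m})$ for every $m$.

Call *tilted* the law of $\xi$ reweighted by $e^{-b\epsilon}$. Under it, $\epsilon$ has mean $\epsilon_c$ and variance $\sigma^2$. In the proofs, energies are measured from $N\epsilon_c$. The equation for $\beta_c$ gives, in both models,

$$\sum_{\mathcal C}\mathrm{Pro}\big(E(\mathcal C)\in dx\big)=e^{bx}\,h(dx),$$

where $h$ is the law of a sum of $N$ independent tilted copies of $\epsilon-\epsilon_c$.

Let $K(s)=1-\exp(-e^s)$ and $k(x)=e^{-bx}K(x/T)$. Define

$$\psi_{\mathcal C}(x)=\Big\langle K\Big(\frac{x-E(\mathcal C)}T\Big)\Big\rangle,\qquad \psi(x)=\sum_{\mathcal C}\psi_{\mathcal C}(x)=e^{bx}(k*h)(x).$$

The function $k$ is log-concave and satisfies $k(x)\le e^{-c|x|}$. Its Fourier transform is

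$$\int k(x)e^{-i\theta x}dx=\frac{\Gamma(1-\mu-iT\theta)}{b+i\theta}. \tag{4}$$

Since $0\le K'\le K$ and $k\le1$,

$$0\le T\psi_{\mathcal C}'\le\psi_{\mathcal C},\qquad \psi\le e^{bx},\qquad \psi_{\mathcal C}\le e^{bx-cN}. \tag{5}$$

For i.i.d. energies the last bound follows from $\psi_{\mathcal C}=2^{-N}\psi$. In a field, summing over the configurations with $M$ down spins gives $\psi_{\mathcal C}\le e^{bx}\tilde p^M(1-\tilde p)^{N-M}$, where $\tilde p\in(0,1)$ is the tilted mean of $\xi'$.

Finally put

$$\ell=\log^2N,\qquad I=[-\ell,\ell],\qquad y(x)=\frac{A\,\Gamma(1-\mu)}b\,e^{bx}.$$

**Lemma 1.** *The ratio $\psi/y$ tends to $1$ uniformly on $I$, and*

$$1-\langle Y_2\rangle=T\int_I\psi'^2e^{-\psi}dx+O(N^{-\infty}), \tag{6}$$

$$\langle F\rangle=-\ell+\int_Ie^{-\psi}dx-T\,\Gamma'(1)+O(N^{-\infty}). \tag{7}$$

*Proof.* As $\epsilon$ is non-lattice, Stone's local limit theorem [11] states that, for each $s>0$,

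$$\sup_x\Big|A^{-1}h([x,x+s))-s\,e^{-x^2/2N\sigma^2}\Big|\to0 .$$

The functions $k$ are unimodal and bounded by $e^{-c|x|}$. Their upper and lower step approximations therefore converge in $L^1$, uniformly in $T$. Hence $A^{-1}k*h\to\int k=\Gamma(1-\mu)/b$ uniformly on $I$.

Use $Z^{-2}=\int_0^\infty te^{-tZ}dt$ with $t=e^{x/T}$. Independence gives

$$1-\langle Y_2\rangle=T\int_{\mathbb R}\sum_{\mathcal C\ne\mathcal C'}\psi'_{\mathcal C}\psi'_{\mathcal C'}\prod_{\mathcal C''\ne\mathcal C,\mathcal C'}(1-\psi_{\mathcal C''})\,dx .$$

By (5), the integrand times $T$ is at most $e^2\psi e^{-\psi}\psi'$. The complement of $I$ is thus negligible, because $\psi(-\ell)$ and $1/\psi(\ell)$ are. On $I$ the product is $e^{-\psi}(1+O(e^{-cN}))$. The missing diagonal terms satisfy $T\sum\psi_{\mathcal C}'^2\le e^{-cN}\psi'$. This proves (6).

Let $X=F+T\log\mathbf e$, where $\mathbf e$ is an independent standard exponential variable. Then $\mathrm{Pro}(X>x)=\prod_{\mathcal C}(1-\psi_{\mathcal C}(x))$, and $X$ has mean $\langle F\rangle+T\Gamma'(1)$. The left tail is bounded by $e^{bx}$. For the right tail, use $\mathrm{Pro}(X>\ell)\le e^{-\psi(\ell)}$, $|F|\le CN$ and the Cauchy–Schwarz inequality. This proves (7). ∎

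## 3. Smooth part versus resonances

Let $\hat h(\theta)=\int e^{-i\theta x}h(dx)$ and $\gamma(\theta)=\Gamma(1-\mu-iT\theta)/\Gamma(1-\mu)$. By (4),

$$\frac{\psi(x)}{y(x)}=\frac b{2\pi A}\int_{\mathbb R}\frac{\hat h(\theta)\gamma(\theta)}{b+i\theta}\,e^{i\theta x}d\theta. \tag{8}$$

The modulus $|\gamma(\theta)|\le1$ decreases with $|\theta|$. Stirling's formula gives

$$|\gamma(\theta)|\asymp(1+T|\theta|)^{1/2-\mu}e^{-\pi T|\theta|/2},\qquad |\gamma'/\gamma|\le CT\log(2+T|\theta|). \tag{9}$$

Let $\delta_q$ be $q\omega$ minus the nearest point of $\mathbb Z^d$. Define a positive definite quadratic form on $\mathbb R^d$ by

$$Q(\delta)=\min_{\eta\in\mathbb R}\ \mathrm{Var}\big(\eta\,\epsilon+2\pi\,\delta\cdot\xi'\big),$$

the variance being taken under the tilted law. The strength of the $q$-th resonance is

$$a_q=e^{-NQ(\delta_q)/2}\,|\gamma(2\pi q)|.$$

We need three sums over the nonzero integers:

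$$S_N=\sum_{q\ne0}a_q^2,\qquad S_N'=\sum_{q\ne0}\frac{a_q^2}{q^2},\qquad \Delta_N=\sum_{q\ne0}a_q\,e^{-\pi^2T'|q|}.$$

By dominated convergence, $S_N'$ and $\Delta_N$ tend to zero uniformly in $T$. The sum $S_N$ need not.

**Theorem 1.** *Uniformly in $0<T\le T_1$,*

$$\frac{1-\langle Y_2\rangle}{T/T_c}=1-\frac{\log N}{2\beta_c^2\sigma^2N}+(1+o(1))\,S_N+O\Big(\frac1N+\Delta_N\Big). \tag{10}$$

*Uniformly in $0\le T\le T_1$,*

$$\begin{aligned}\langle F\rangle={}&N\epsilon_c+\frac1{\beta_c}\log\frac{\beta_c}{A\,\Gamma(1-\mu)}+(T_c-T)\Gamma'(1)+\frac{\Pi_T(\log N)}N\\&+(1+o(1))\frac{\beta_c}{8\pi^2}\,S_N'+O(\Delta_N)+o(1/N).\end{aligned} \tag{11}$$

*Here $\Pi_T$ is a quadratic polynomial whose coefficients depend only on $T$, $\beta_c$ and the first four tilted cumulants of $\epsilon$. At $T=0$, $F$ is the ground state energy.*

For the proof we write $\psi=\psi_0+v$, where $\psi_0$ is the contribution of $|\theta|\le\pi$ to (8).

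### 3.1. The characteristic function

Write $\theta=2\pi q+\eta$ with $|\eta|\le\pi$. Modulo $2\pi\mathbb Z^{1+d}$, the vector $(\theta,\theta\omega)$ equals $u=(\eta,\eta\omega+2\pi\delta_q)$. The distance from $u$ to $2\pi\mathbb Z^{1+d}$ is at least $c(|\eta|+\|q\omega\|)$. The tilted characteristic function of $\xi$ has modulus one only on this lattice, and its covariance is nondegenerate. Therefore

$$|\hat h(2\pi q+\eta)|\le e^{-cN(\eta^2+\|q\omega\|^2)}. \tag{12}$$

Put $\lambda=N^{-1/2}\log N$, and call *resonant* the elements of

$$\mathcal R=\{q:\ 1\le|q|\le\ell/T,\ \ \|q\omega\|\le\lambda\}.$$

By (9), the other values of $q$ contribute $O(N^{-\infty})$ to $S_N'$ and $\Delta_N$, and $O(N^{-\infty})/T$ to $S_N$.

Let $m_N$ be the least $q\ge1$ with $\|q\omega\|\le2\lambda$. Then $m_N\to\infty$, and distinct points of $\mathcal R\cup\{0\}$ are at least $m_N$ apart.

The tilted variance of $u\cdot\xi$ is $Q(\delta_q)+\sigma^2(\eta-\eta_q)^2$, with $\eta_q=O(\|q\omega\|)$. Choose $C_0\ge1$ such that $|\eta_q|\le C_0\lambda/2$ on $\mathcal R$. For $q\in\mathcal R$ and $|\eta|\le C_0\lambda$, Taylor's formula at $u=0$ gives

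$$\hat h(2\pi q+\eta)=e^{i\varphi_q-NQ(\delta_q)/2}\;e^{-N\sigma^2(\eta-\eta_q)^2/2}\,\big(1+O(N^{-1/2}\log^3N)\big). \tag{13}$$

The real phase $\varphi_q$ does not depend on $\eta$, because the centring by $N\epsilon_c$ cancels the term linear in $\eta$.

### 3.2. The smooth part

In the integral defining $\psi_0$, put $\theta=s/\sqrt N$. By (12) the range $|s|>\log N$ is negligible. On the rest, expand the integrand to second order in $N^{-1/2}$. The first order term is odd in $s$ and integrates to zero. We obtain

$$\frac{\psi_0(x)}{y(x)}=1+\frac1N\Big(\alpha_0+\alpha_1x-\frac{x^2}{2\sigma^2}\Big)+O(N^{-3/2}\log^CN). \tag{14}$$

This holds for complex $x$ with $|\mathrm{Re}\,x|\le\ell+1$ and $|\mathrm{Im}\,x|\le\pi/b$. By Cauchy's estimates it may be differentiated on $I$. The coefficients $\alpha_0,\alpha_1$ are continuous in $T\in[0,T_1]$, and otherwise depend only on $b$ and four tilted cumulants.

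It follows that $\psi_0'/\psi_0=b-x/(N\sigma^2)+O(1/N)$ and $x=b^{-1}\log(\psi_0/A)+O(1)$ on $I$. Integrating against $e^{-\psi_0}d\psi_0$ gives

$$\int_I\psi_0'^2e^{-\psi_0}dx=b-\frac{\log N}{2b\sigma^2N}+O(1/N). \tag{15}$$

Next expand $e^{-\psi_0}$ to first order around $e^{-y}$, and change variable from $x$ to $y$. This gives

$$-\ell+\int_Ie^{-\psi_0}dx=\frac1b\log\frac b{A\Gamma(1-\mu)}+\frac{\Gamma'(1)}b+\frac{\Pi_T(\log N)}N+o(1/N). \tag{16}$$

Finally, Lemma 1 and (14) show that $v=o(y)$ uniformly on $I$.

### 3.3. Terms quadratic in the resonances

For $j=0,1$ and $q\in\mathcal R$, put

$$c_{q,j}=b\,e^{i\varphi_q-NQ(\delta_q)/2}\,\gamma(2\pi q)\,(b+2\pi iq)^{j-1},\qquad B_j=\sum_{q\in\mathcal R}|c_{q,j}|^2 .$$

Since $m_N\to\infty$,

$$B_1=b^2S_N+O(N^{-\infty})/T,\qquad B_0=(1+o(1))\frac{b^2}{4\pi^2}S'_N+O(N^{-\infty}),\qquad B_0=o(B_1). \tag{17}$$

**Lemma 2.** *Write $v^{(0)}=v$ and $v^{(1)}=v'$. For $j=0,1$,*

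$$\int_I(v^{(j)})^2e^{-y}dx=(1+o(1))\frac{B_j}b+\frac{O(N^{-\infty})}{T^j},$$

$$\int_I(v^{(j)})^2(1+y)^2e^{-y/2}dx\le CB_j+\frac{O(N^{-\infty})}{T^j}.$$

*Proof.* By (8),

$$\frac{v^{(j)}(x)}{y(x)}=\int_{-\pi}^{\pi}e^{i\eta x}\sum_{q\ne0}f_q(\eta)e^{2\pi iqx}\,d\eta,$$

where $f_q(\eta)=\frac b{2\pi A}\hat h(\theta)\gamma(\theta)(b+i\theta)^{j-1}$ and $\theta=2\pi q+\eta$. On an interval $J$ of length one, Minkowski's inequality and Parseval's identity give, for any $w$ and any coefficients $g_q$,

$$\Big\|\int w(\eta,x)\sum_qg_q(\eta)e^{2\pi iqx}d\eta\Big\|_{L^2(J)}\le\int\sup_{x\in J}|w(\eta,x)|\,\Big(\sum_q|g_q(\eta)|^2\Big)^{1/2}d\eta. \tag{18}$$

Suppose that $J$ meets $I$. By (9), (12) and (18), the pairs $(q,\eta)$ with $q\notin\mathcal R$ or $|\eta|>C_0\lambda$ contribute $O(N^{-\infty})T^{-j/2}$.

For the remaining pairs, $e^{i\eta x}=1+O(\lambda\ell)$. Also, by (9) and (13),

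$$f_q(\eta)=\frac{c_{q,j}}{2\pi A}\,e^{-N\sigma^2(\eta-\eta_q)^2/2}\big(1+O(N^{-1/2}\log^CN)\big).$$

By (18), dropping these two error terms costs $O(N^{-1/2}\log^CN)\sqrt{B_j}$. The remaining Gaussian integral over $\eta$ equals $2\pi A(1+O(N^{-\infty}))$. Thus, with $P_j(x)=\sum_{q\in\mathcal R}c_{q,j}e^{2\pi iqx}$,

$$\big\|v^{(j)}/y-P_j\big\|_{L^2(J)}\le o(1)\sqrt{B_j}+O(N^{-\infty})T^{-j/2}. \tag{19}$$

Now $\|P_j\|^2_{L^2(J)}=B_j$. Over a partition of the line into unit intervals, the suprema of $y^2(1+y)^2e^{-y/2}$ have a bounded sum. This proves the second assertion.

For the first, (19) reduces us to $\int_{\mathbb R}|P_j|^2y^2e^{-y}dx$. The diagonal terms give $B_j/b$. By the Cauchy–Schwarz inequality, the other terms are bounded by

$$\frac{B_j}b\sum_{|m|\ge m_N}|\Gamma(2+2\pi im/b)|=o(B_j).\qquad∎$$

### 3.4. Terms linear in the resonances

**Lemma 3.** *Let $g$ be either $e^{-\psi_0}$ or $(2\psi_0''-\psi_0'^2)e^{-\psi_0}$. Then*

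$$\int_Ig\,v\,dx=O(\Delta_N)+O(N^{-\infty}).$$

*Proof.* The function $gy$ is entire. In the rectangle $|\mathrm{Re}\,x|\le\ell$, $|\mathrm{Im}\,x|\le\pi T'/2$, the argument of $y$ has modulus at most $\pi T'/(2T_c)<\pi/2$. So (14) gives $|gy|\le C|y|(1+|y|)^2e^{-c|y|}$ there. In particular, $gy$ is negligible on the vertical sides.

Moving the contour to the horizontal side on which $e^{i\theta x}$ is small, we get

$$\Big|\int_Ig\,y\,e^{i\theta x}dx\Big|\le Ce^{-\pi T'|\theta|/2}+O(N^{-\infty})/|\theta| .$$

Insert this in the part $|\theta|>\pi$ of (8). The last term is integrable against $1/|b+i\theta|$, so it is negligible. In the first term, each $q\in\mathcal R$ contributes at most $Ca_qe^{-\pi^2T'|q|}$, by (13). All other frequencies are negligible by (9) and (12). ∎

### 3.5. Proof of Theorem 1

Expand $\psi'^2=(\psi_0'+v')^2$. Integrate the cross term by parts, using $v'e^{-v}=-(e^{-v}-1)'$. The boundary terms are negligible, so

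$$\int_I\psi'^2e^{-\psi}=\int_I\psi_0'^2e^{-\psi_0}+\int_Iv'^2e^{-\psi}+\int_Ig\,(e^{-v}-1)+O(N^{-\infty}),$$

with $g=(2\psi_0''-\psi_0'^2)e^{-\psi_0}$.

The first integral on the right is (15). Since $e^{-\psi}=e^{-y}+o(1)\,ye^{-y/2}$, Lemma 2 and (17) show that the second is $(1+o(1))bS_N+O(N^{-\infty})/T$.

In the third we use $|e^{-v}-1+v|\le v^2e^{|v|}$ and $v=o(y)$. By Lemmas 2 and 3 it is $O(\Delta_N+B_0)+O(N^{-\infty})$, and $B_0=o(S_N)$.

With (6), this proves (10) up to an error $O(N^{-\infty})/T$. That error is negligible if $T\ge N^{-d}$.

If $T<N^{-d}$, cut the torus $\mathbb R^d/\mathbb Z^d$ into cubes of side comparable to $N^{-1/2}$. One cube contains at least $cN^{-d/2}/T$ of the points $q\omega$ with $0\le q\le1/T$. Their differences supply a comparable number of integers $q$ with $a_q\ge c$. Hence $S_N\ge cN^{-d/2}/T$, and the error is $o(S_N)$.

For the free energy, Taylor's formula gives

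$$e^{-\psi}-e^{-\psi_0}=-e^{-\psi_0}v+\tfrac12v^2\big(e^{-y}+o(1)\,ye^{-y/2}\big).$$

By Lemmas 2 and 3, its integral over $I$ is $(1+o(1))B_0/(2b)+O(\Delta_N)+O(N^{-\infty})$. Together with (7), (16) and (17), this proves (11) for $T>0$. All estimates are uniform, so we may let $T\to0$ at fixed $N$. ∎

## 4. The role of rational approximations

We first record the effect of one very good approximation.

**Lemma 4.** *Fix $T\ge0$. Let $r\to\infty$ through integers with $\|r\omega\|\le r^{-3}$, such that $r$ and the coordinates of the point $\mathbf n\in\mathbb Z^d$ nearest to $r\omega$ have no common factor. For $N=\lfloor\|r\omega\|^{-2}\rfloor$,*

$$a_r\ge c\,|\gamma(2\pi r)|,\qquad \Delta_N\le C|\gamma(2\pi r)|\,e^{-\pi^2T'r}+O(N^{-\infty}).$$

*Proof.* The first bound holds because $NQ(\delta_r)\le C$. For $0<q<r$ we have $q\mathbf n/r\notin\mathbb Z^d$. Therefore $\|q\omega\|\ge1/r-r^{-3}\ge cN^{-1/6}$, and these terms of $\Delta_N$ are negligible. For $|q|\ge r$, use $a_q\le|\gamma(2\pi r)|$. ∎

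Removing a common factor decreases both $r$ and $\|r\omega\|$. The reduced denominators still tend to infinity, because $\omega\notin\mathbb Q^d$. So the absence of a common factor is no restriction below.

### 4.1. Fixed temperature

**Theorem 2.** *Fix $0<T<T_c$. Then $\langle Y_2\rangle\to1-\mu$.*

*(i) If $T>L/\pi^2$, then*

$$\langle Y_2\rangle=1-\mu+\frac{\mu\log N}{2\beta_c^2\sigma^2N}+O(1/N),$$

*and the second line of (11) is $o(1/N)$.*

*(ii) If $T<L/\pi^2$, then*

$$\limsup_{N\to\infty}\frac{\log|\langle Y_2\rangle-1+\mu|}{\log N}=-\frac{\pi^2T}L ,$$

*the right side being $0$ when $L=\infty$. The upper limit is attained along a sequence on which $\langle Y_2\rangle<1-\mu$.*

*Proof.* At fixed $T$, $S_N\to0$ by dominated convergence. This gives the limit.

Take $T'\in(T,T_c)$. By (9), $|\gamma(2\pi q)|=e^{-\pi^2T|q|+O(\log(2+|q|))}$. Suppose $L<L'<\infty$. For large $N$, every resonant $q$ satisfies $e^{-L'|q|}\le\lambda$, so $|q|\ge(1-o(1))(\log N)/(2L')$. Hence

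$$S_N+S_N'+\Delta_N\le N^{-\pi^2T/L'+o(1)}.$$

By Theorem 1, this proves (i) and the upper bound in (ii). That upper bound is trivial if $L=\infty$.

For the lower bound, apply Lemma 4 along a sequence realizing (3). Then $r/\log N\to1/(2L)$, and

$$S_N\ge c|\gamma(2\pi r)|^2=N^{-\pi^2T/L+o(1)}.$$

This is much larger than $(\log N)/N$. It is also much larger than $\Delta_N$, since $T'>T$. So $S_N$ dominates the corrections in (10). ∎

Almost every $\omega$ has $L=0$. For $d=1$, every value of $L$ can be obtained by choosing the continued fraction of $\omega$. When $0<L<\pi^2T_c$, the change of regime takes place inside the frozen phase.

### 4.2. Low temperature

As $T$ decreases, the overlap resolves finer structure in the spectrum, and typical $\omega$ are affected too. For a lattice $\Lambda\subset\mathbb R\times\mathbb R^d$, put

$$\Theta_\tau(\Lambda)=\sum_{(s,z)\in\Lambda}\kappa(\tau s)\,e^{-Q(z)},\qquad \kappa(s)=\frac{2\pi^2s}{\sinh(2\pi^2s)},\qquad\kappa(0)=1.$$

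Let $\Lambda_N$ be the lattice of covolume one

$$\Lambda_N=\big\{\big(N^{-d/2}q,\ \sqrt N(q\omega-\mathbf n)\big):\ q\in\mathbb Z,\ \mathbf n\in\mathbb Z^d\big\}.$$

Write $R_N=(1-\langle Y_2\rangle)/(T/T_c)$, so that Parisi's prediction is $R_N\to1$.

**Theorem 3.** *(i) Let $T=T_N\in(0,T_1]$. Then $R_N\to1$ if and only if*

$$\sqrt N\min_{1\le q\le D/T_N}\|q\omega\|\to\infty\quad\text{for every }D\ge T_1. \tag{20}$$

*This requires $T_NN^{d/2}\to\infty$. It holds for all such sequences if and only if $\omega$ is badly approximable, that is, $\inf_{q\ge1}q^{1/d}\|q\omega\|>0$.*

*(ii) Let $T=\tau N^{-d/2}$ with $\tau>0$ fixed. For every $\omega$,*

$$R_N=(1+o(1))\,\Theta_\tau(\Lambda_N). \tag{21}$$

*(iii) In the setting of (ii), for almost every $\omega$, the measures $(\log n)^{-1}\sum_{N\le n}N^{-1}\delta_{R_N}$ converge weakly to the law of $\Theta_\tau(\Lambda)$, where $\Lambda$ is a Haar distributed lattice of covolume one. This law has unbounded support and mean $1+(4\tau)^{-1}\int e^{-Q(z)}dz$.*

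*(iv) In the setting of (ii), let $d=1$ and $\omega=(1+\sqrt5)/2$. Up to $o(1)$, $R_N$ is a continuous function of $\log N$ with period $2\log\omega$. This function is non-constant for all sufficiently large $\tau$.*

*Proof.* (i) By (10), $R_N\to1$ if and only if $S_N\to0$. Condition (20) says that the length of the shortest nonzero vector of the lattice $\{(T_Nq,\sqrt N(q\omega-\mathbf n))\}$ tends to infinity.

If it does not, some $a_q$ is bounded below along a subsequence. If it does, use (9) to bound $S_N$ by the sum of $Ce^{-c|w|}$ over the nonzero vectors $w$ of that lattice. This sum tends to zero, since the vectors are farther and farther apart.

The lattice has covolume $T_NN^{d/2}$. By Minkowski's theorem, (20) forces this covolume to diverge. If $\omega$ is badly approximable, the expression in (20) is at least $c(T_NN^{d/2}/D)^{1/d}$.

Otherwise, choose $r\to\infty$ with $r\|r\omega\|^d\to0$. Put $T_N=1/r$ at $N=\lfloor\|r\omega\|^{-2}\rfloor$, and $T_N=T_1$ at other $N$. Then $T_NN^{d/2}\to\infty$, but (20) fails.

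(ii) Here $\mu=O(N^{-d/2})$. So $|\gamma(2\pi q)|^2=(1+o(1))\kappa(Tq)$ uniformly for $T|q|\le\ell$. Larger $|q|$ are negligible, as are points $\mathbf n$ other than the nearest one. Thus $1+S_N=(1+o(1))\Theta_\tau(\Lambda_N)$, and (10) gives (21).

(iii) We have $\Lambda_N=g_t\Lambda_1$, with $g_t=\mathrm{diag}(e^{-dt},e^t,\dots,e^t)$ and $t=\frac12\log N$. For almost every $\omega$, the time averages along $g_t\Lambda_1$ of all compactly supported continuous functions converge to their Haar averages [12]. The weights $1/N$ give Riemann sums for these time averages. Since $\Theta_\tau$ is continuous, the convergence follows from (21).

The function $\Theta_\tau$ is unbounded on lattices with short vectors, and Haar measure has full support. The mean follows from $\int\kappa=1/4$ and Siegel's formula [13]: the Haar mean of $\sum_{w\in\Lambda\setminus\{0\}}f(w)$ is $\int f$.

(iv) Let $\Lambda^*=\{(-\bar z/\sqrt5,z):z\in\mathbb Z[\omega]\}$, where $\bar z$ is the Galois conjugate. Then $\Lambda_N$ is the image of $g_t\Lambda^*$ under the shear $(s,z)\mapsto(s+z/(N\sqrt5),z)$.

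Multiplication by $\omega$ shows that $(s,z)\mapsto(-s/\omega,\omega z)$ preserves $\Lambda^*$. Hence $g_t\Lambda^*$ stays in a compact set, and $\Theta_\tau(g_t\Lambda^*)$ has period $\log\omega$ in $t$. The shear changes it by $o(1)$.

Finally, put $e^{2t}=\tau^{2/3}u$ and let $\tau\to\infty$. Then

$$\tau^{-2/3}\log\big(\Theta_\tau(g_t\Lambda^*)-1\big)\to-\min_{(s,z)\in\Lambda^*\setminus\{0\}}\big(2\pi^2|s|\,u^{-1/2}+u\,Q(z)\big).$$

Locally, this is a minimum of finitely many non-constant analytic functions of $u$. It is therefore not constant. ∎

### 4.3. The ground state

Let $E_0$ be the ground state energy. The first line of (11) suggests an expansion

$$\langle E_0\rangle=N\epsilon_c+P_0(\log N)+\frac{P_1(\log N)}N+o(1/N), \tag{22}$$

with polynomials $P_0,P_1$.

**Theorem 4.** *If $d=1$, there is no expansion (22), whatever the irrational number $\omega$. If $d\ge2$, there is one for almost every $\omega$.*

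*Proof.* At $T=0$ we have $\gamma=1$. The separation of $\mathcal R$ gives $S_N'+\Delta_N\le Cm_N^{-2}+O(N^{-\infty})$. By the Borel–Cantelli lemma, $m_N\ge N^{d/2-o(1)}$ for almost every $\omega$. This settles $d\ge2$.

Let $d=1$, and suppose that (22) holds. Comparison with (11) gives a polynomial $P$ such that

$$(1+o(1))S_N'+O(\Delta_N)=\frac{P(\log N)+o(1)}N. \tag{23}$$

Suppose first that $\|r\omega\|\le r^{-3}$ for infinitely many $r$. Lemma 4 gives a sequence along which $S_N'\ge cr^{-2}\ge cN^{-1/3}$ and $\Delta_N=o(r^{-2})$. This contradicts (23).

Otherwise $m_N\ge N^{1/7}$ for large $N$, and $\Delta_N$ is negligible. Dirichlet's theorem provides $q\le\sqrt N$ with $\|q\omega\|\le N^{-1/2}$, so $NS_N'\ge c$. Hence (23) forces $S_N'\sim C_1N^{-1}\log^jN$ for some $C_1>0$ and $j\ge0$.

Now $S_N'=\int e^{-Nu}\,\varrho(du)$, where $\varrho$ puts mass $q^{-2}$ at $Q(\delta_q)$ for each $q\ne0$. By monotonicity, the asymptotic relation extends to real $N$. Karamata's Tauberian theorem [14, XIII.5] then gives

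$$\varrho([0,u])\sim C_1u\log^j(1/u)\qquad(u\downarrow0).$$

In particular, $\varrho(\{u\})=o(\varrho([0,u]))$.

Let $r$ be a record of $\|q\omega\|$, meaning that $\|q\omega\|>\|r\omega\|$ for $0<q<r$. Put $u=Q(\delta_r)$, so that $\varrho(\{u\})\ge2/r^2$. The positive integers with $0<\delta_q\le\|r\omega\|$ are at least $r$, and any two of them differ by at least $r$. The same is true of those with $0<-\delta_q\le\|r\omega\|$. Hence $\varrho([0,u])\le4\zeta(2)/r^2$.

There are infinitely many records, so we have a contradiction. ∎

## 5. Interpretation in terms of replicas

This section is an interpretation and is not used in the proofs.

In the language of [4, 5], each frequency $\theta$ in (8) is a replica block of complex size $\mu+iT\theta$. For integer energies, the sizes $\mu_q=\mu+2\pi iqT$ are saddle points of equal height. For incommensurate energies, such a block pays a factor $e^{-NQ(\delta_q)/2}$. Every fixed complex block therefore disappears as $N\to\infty$, but better approximations keep supplying new ones.

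A single complex block gives the linear term of Lemma 3. It carries an oscillating phase and an extra factor close to $e^{-\pi^2T_c|q|}$. A conjugate pair $\mu_q,\mu_{-q}$ gives $a_q^2$, in which the phases cancel and the extra factor is only about $e^{-\pi^2T|q|}$.

For a well-developed resonance with large $|q|$, the pair dominates because $T<T_c$. This explains why the arithmetic corrections in Theorem 1 have a definite sign, lowering the overlap and raising the free energy. It also explains why they vary on the scale of $\log N$, rather than from one $N$ to the next.

## 6. Conclusion

For elementary energies with finite support, the failure of (1) at fixed temperature is caused by the lattice. Discreteness by itself leaves a different trace. It sets the finite size exponent when the ratios of the energies are very well approximated by rationals. It also invalidates Parisi's value at temperatures of order $N^{-d/2}$ for all irrational ratios, and spoils the $1/N$ expansion of the ground state energy for all of them when $d=1$.

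We have treated only the two-replica overlap and the free energy, with independent energies and temperatures bounded away from $T_c$. Theorem 2 does not give the correction at the borderline $T=L/\pi^2$. It would be natural to look for the same resonances in the directed polymer on a tree, where [4] observed lattice oscillations numerically.
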